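# Certifying Incorrect Bias with the Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman showed that a *pac*-learner followed by a sampling test either returns an accurate concept or reports that its bias is incorrect. This paper gives a conversion with no separate test sample. From a learner that uses $m$ examples and succeeds half the time, it obtains reliability $1-\delta$ with $O(m+\epsilon^{-1}\ln(1/\delta))$ examples. It returns one of the learner's own hypotheses, and its reports certify that the observed examples contradict the bias. The price of certification is a factor of $e$, which is optimal.

The paper also proves a converse. For every class of VC dimension $d$, a test that misses an incorrect bias with probability at most $8^{-d}$ yields a proper learner using the same order of examples, plus the $O(d/\epsilon)$ that learning always requires. Together, the two directions characterize the sample complexity of proper learning and of proper bias evaluation for every class.

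## 1 Introduction

A learner in the model of [Valiant 84] promises nothing if the target lies outside its concept class. [Chrisman 89] closed this gap by testing the learner's hypothesis on $O(\epsilon^{-2}\ln(1/\delta))$ fresh examples. A multiplicative Chernoff bound reduces this to $O(\epsilon^{-1}\ln(1/\delta))$. In that form the construction is the standard reduction from property testing to proper learning [Goldreich *et al.* 98].

Three limitations remain. First, the learner must itself be highly reliable, and the usual way to arrange this without changing its hypotheses multiplies its sample size by $\ln(1/\delta)$ [Haussler *et al.* 91]. Second, a bad bias may be reported on examples that the class fits perfectly. Third, the result runs in one direction only, from learning to detection.

A small example suggests a closer connection. Let the class consist of the one-element subsets of $k$ instances. If the target is empty and the distribution uniform, the bias is contradicted only after every instance has appeared, which takes about $k\ln k$ examples. If the bias is correct, a learner that must return a one-element set with error $1/(2k)$ can face the same wait, since it may have to find the one instance that never appears. An unrestricted learner needs only $O(k)$ examples. Thus the extra cost of staying inside this class is the cost of detecting that the class is wrong.

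This paper removes all three limitations and shows that the example is typical. Section 2 fixes the model and Section 3 defines certification. Section 3.1 gives the new conversion, Section 3.2 shows that its leading constant is optimal, and Section 3.3 proves the converse. Earlier work is discussed in Section 4.

## 2 The Valiant Framework

Instances come from a finite set $X$, and a concept is a subset of $X$. No upper bound below depends on $|X|$, and Section 3.1 does not use finiteness. An example is an instance drawn from an unknown distribution $D$ and labeled by the target $L_*$. Write $\mathit{diff}_D(L_h,L_*)$ for the probability that $L_h$ and $L_*$ disagree.

**Definition 1** *An algorithm $A$ is an* $(m,\alpha,p)$-learner *for a class $C$ if, for every $L_*\in C$ and every $D$, it draws $m$ examples and with probability at least $p$ outputs $L_h$ with $\mathit{diff}_D(L_h,L_*)\le\alpha$. It is* proper *if its output always belongs to $C$.*

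A *pac*-learning algorithm supplies such a learner for every $\alpha>0$, with $p=1/2$ and polynomial $m$. Statements about running time use the assumptions of [Chrisman 89]: $A$ halts in polynomial time on every input, and its hypotheses can be evaluated in polynomial time.

**Definition 2** *A sequence of examples is* consistent *if some concept in $C$ classifies all of them correctly. A pair $(L_*,D)$ is* $\epsilon$-far *if $\mathit{diff}_D(c,L_*)>\epsilon$ for every $c\in C$.*

Besides Chernoff bounds and the minimax theorem, three published facts are used.

- **Empty bins** [Dubhashi & Ranjan 98]. Throw $m$ balls independently and uniformly into $N$ bins. The indicators of the empty bins are negatively associated. In particular, if $U$ counts the empty bins and $q=(1-1/N)^m$, then $\mathbb E[\theta^U]\le(1-q+q\theta)^N$ for $0\le\theta\le1$.
- **Nets** [Blumer *et al.* 89]. For a family of VC dimension at most $d\ge1$, a random sample of size $O(a^{-1}(d\ln(e/a)+\ln(1/\eta)))$ meets every member of measure at least $a$, with probability at least $1-\eta$.
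- **Lower bound** [Blumer *et al.* 89], [Ehrenfeucht *et al.* 89]. If $|C|\ge3$, $\epsilon\le1/8$ and $\delta\le1/100$, every $(m,\epsilon,1-\delta)$-learner has $m=\Omega((d+\ln(1/\delta))/\epsilon)$, where $d$ is the VC dimension of $C$.

## 3 Bias Certifying Algorithms

The following requirement is Chrisman's, with running time treated separately.

**Definition 3** *An algorithm that outputs a concept or reports a bad bias is* $(\epsilon,\delta)$-bias-evaluating *for $C$ if, for every $D$:*

1. *When $L_*\in C$, with probability at least $1-\delta$ it outputs a concept within $\epsilon$ of $L_*$.*
2. *When $L_*\notin C$, with probability at least $1-\delta$ it outputs such a concept or reports a bad bias.*

This definition allows an unlucky sample to cause a false report. The next one does not.

**Definition 4** *The algorithm is* $\beta$-certifying *if, on every fixed consistent sequence of examples, it reports a bad bias with probability at most $\beta$ over its own coins.*

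The cost in examples will grow only as $\ln\ln(1/\beta)$, so $\beta$ may be taken exponentially small.

### 3.1 Achieving Certification

The construction appears in Figure 1 and its notation in Figure 2. It runs $A$ on the uniform distribution over one sample. If the sample is consistent, this is a legitimate learning problem, however unrepresentative the sample may be. The examples that a run happens not to draw then serve as its test.

> Given an $(m,\alpha,p)$-learner $A$ and integers $N,R$:
>
> 1. Draw examples $S=(z_1,\dots,z_N)$.
> 2. Repeat the following round up to $R$ times.
>    - Choose $m$ indices independently and uniformly from $\{1,\dots,N\}$.
>    - Run $A$ on the corresponding examples to obtain $L_h$.
>    - If $L_h$ misclassifies at most $\alpha N$ entries of $S$, the round *accepts*: output $L_h$ and halt.
> 3. Report a bad bias.

Figure 1: The Algorithm $A_B$

| Symbol | Meaning |
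|---|---|
| $m,\alpha,p$ | Sample size, error and success probability of $A$ |
| $N,\epsilon,\delta$ | Sample size, error and failure probability of $A_B$ |
| $\beta$ | Bound on the probability of a report on a consistent sample |
| $q$ | $(1-1/N)^m$, the chance that a round omits a given index |

Figure 2: Notation

**Lemma 1** *For every fixed consistent $S$, each round accepts with probability at least $p$.*

**Proof:** Take a concept of $C$ that fits $S$ as the target, and the empirical distribution of $S$ as $D$. The round gives $A$ exactly $m$ independent examples of this problem. It accepts when the error is at most $\alpha$. □

**Lemma 2** *Let $0<\alpha<q\epsilon$ and $\epsilon\le1$. For any $L_*$ and $D$, the probability that a given round accepts an $L_h$ with $\mathit{diff}_D(L_h,L_*)>\epsilon$ is at most*
$$\exp\left(-N\left(\sqrt{q\epsilon}-\sqrt\alpha\right)^2\right).$$

**Proof:** Condition on the chosen indices, the examples at those indices, and the coins of $A$. This fixes $L_h$. The $U$ omitted examples are still independent draws from $D$.

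Suppose the error of $L_h$ exceeds $\epsilon$. For $s>0$, put $\theta=1-\epsilon(1-e^{-s})$. By Markov's inequality, $L_h$ makes at most $\alpha N$ mistakes on the omitted examples with probability at most $e^{s\alpha N}\theta^U$. Averaging and using the fact on empty bins bounds the required probability by
$$e^{s\alpha N}(1-q+q\theta)^N\le\exp\left(N\left[\alpha(e^s-1)-q\epsilon(1-e^{-s})\right]\right).$$
Now take $e^s=\sqrt{q\epsilon/\alpha}$. □

**Theorem 1** *Let $A$ be any $(m,\alpha,p)$-learner for $C$, let $0<\epsilon,\delta<1$, and let $0<\beta\le\delta/2$. Put $R=\lceil p^{-1}\ln(1/\beta)\rceil$ and $\ell=\ln(2R/\delta)$. Suppose that either*

- *(a) $\alpha\le\psi\epsilon$ for some $0<\psi<1$, and $N\ge\max\left\{\dfrac{2m}{1-\psi},\dfrac{16\ell}{(1-\psi)^2\epsilon}\right\}$; or*
- *(b) $N=m+1$ and $\epsilon\ge e\left(\sqrt\alpha+\sqrt{\ell/m}\right)^2$.*

*Then:*

1. *$A_B$ is $(\epsilon,\delta)$-bias-evaluating and $\beta$-certifying.*
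2. *Any concept it returns is an output of $A$.*
3. *It uses $N$ examples, at most $R$ calls to $A$, and at most $RN$ evaluations of hypotheses.*

**Proof:** In case (a), $q\ge1-m/N\ge(1+\psi)/2$, so
$$\sqrt{q\epsilon}-\sqrt\alpha\ \ge\ \sqrt\epsilon\,\frac{q-\psi}{2}\ \ge\ \sqrt\epsilon\,\frac{1-\psi}{4}.\tag{1}$$
In case (b), $q=(1+1/m)^{-m}\ge1/e$, so $\sqrt{q\epsilon}-\sqrt\alpha\ge\sqrt{\ell/m}$.

In both cases Lemma 2 gives the bound $e^{-\ell}$ for one round. Imagining that all $R$ rounds are performed, a union bound shows that an inaccurate concept is returned with probability at most $Re^{-\ell}=\delta/2$. This holds for every target.

For fixed $S$ the rounds are independent. By Lemma 1, a consistent $S$ causes a report with probability at most $(1-p)^R\le\beta$. If $L_*\in C$, the sample is always consistent, and the two kinds of failure together have probability at most $\delta$. Parts 2 and 3 follow from Figure 1. □

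For a *pac*-learning algorithm, take $p=1/2$, $\beta=\delta/2$ and a constant $\psi$. Then $A_B$ runs in polynomial time and uses
$$O\left(m+\frac{\ln(1/\delta)}{\epsilon}\right)$$
examples, where $m$ is the number that $A$ needs for error $\psi\epsilon$ at *constant* confidence.

The lemmas also show that any proper learner, efficient or not, limits how long a wrong bias can remain consistent.

**Corollary 1** *Suppose $C$ has a proper $(m,\psi\epsilon,p)$-learner and $(L_*,D)$ is $\epsilon$-far. For $N\ge2m/(1-\psi)$, a sample of $N$ examples is consistent with probability at most $p^{-1}\exp(-(1-\psi)^2\epsilon N/16)$.*

**Proof:** By Lemma 1, one round accepts with probability at least $p\Pr[S\text{ is consistent}]$. Every concept it can accept has error above $\epsilon$. Apply Lemma 2 and (1). □

### 3.2 Another Look at Certification

Since error typically falls in inverse proportion to sample size, the product of the two is a natural measure of cost. When $\alpha m$ is large compared with $\ell$, case (b) gives $\epsilon N=(e+o(1))\alpha m$. A plain test sample can avoid this factor of $e$ if $A$ is already highly reliable, but it does not certify. No certifying algorithm can avoid the factor, even with unlimited time and arbitrary hypotheses.

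Let $C_d$ consist of the subsets of $X$ with at most $d$ elements.

**Theorem 2** *Fix $0<\gamma<1/4$ and take $d$ sufficiently large.*

1. *For every $m$, the class $C_d$ has a proper $(m,\alpha,3/4)$-learner with $\alpha=(d/e+2\sqrt d)/m$.*
2. *Let $\epsilon,\delta,\beta\le1/4$, and let $|X|$ be sufficiently large in terms of $N$, $d$ and $\gamma$. Every $(\epsilon,\delta)$-bias-evaluating, $\beta$-certifying algorithm for $C_d$ that uses $N$ examples has $\epsilon N\ge(1-\gamma)\,e\,\alpha m$.*

**Proof:** The learner returns the positive instances it has seen, or the empty set if there are more than $d$. For $L_*\in C_d$, its error is
$$\sum_{x\in L_*}D(x)\,\mathbf 1[x\text{ is unseen}].$$
The mean is at most $d\max_u ue^{-um}=d/(em)$. The indicators are pairwise negatively correlated, so the variance is at most $d\max_u u^2e^{-um}\le d/m^2$. Chebyshev's inequality proves part 1.

For part 2, put $\eta=\gamma/4$, $N'=\max\{N,2d\}$ and $\mu=(1-\eta)d/N'\le1/2$. Let $D$ be uniform, and put each instance in $L_*$ independently with probability $\mu$. By Chebyshev's inequality, the sample has more than $d$ distinct positive instances with probability at most $1/(\eta^2d)\le1/8$. Otherwise it is consistent. Hence a concept is returned with probability at least $(7/8)(3/4)>1/2$.

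Given the sample and the algorithm's coins, that concept misclassifies the unseen instances independently, each with probability at least $\mu$. For large $|X|$, its error exceeds $(1-\eta)\mu$ with conditional probability at least $1/2$. Some fixed target therefore produces such an output with probability above $1/4$, which forces $\epsilon>(1-\eta)^2d/N'$.

If $N'=2d$, this contradicts $\epsilon\le1/4$. Thus $N'=N$ and $\epsilon N>(1-\gamma/2)d$. Finally, $e\alpha m=d+2e\sqrt d\le(1+\gamma/2)d$ for large $d$. □

### 3.3 From Bias-Evaluation Back to Learning

This section shows that a sufficiently reliable detector of incorrect bias yields a proper learner. Only examples are counted, and the reverse conversion is not claimed to run in polynomial time. Throughout, $C$ has VC dimension $d\ge1$.

**Definition 5** *Each of the following is the least number of examples with the stated property.*

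- *$m_P(\epsilon,\delta)$: there is a proper learner with error $\epsilon$ and failure probability $\delta$.*
- *$m_B(\epsilon,\delta)$: there is an $(\epsilon,\delta)$-bias-evaluating, $0$-certifying algorithm whose concepts lie in $C$.*
- *$m_T(\epsilon)$: there is a test that passes with probability at least $2/3$ whenever $L_*\in C$, and at most $8^{-d}$ whenever $(L_*,D)$ is $\epsilon$-far.*
- *$m_V(\epsilon)$: for every $\epsilon$-far pair, the sample is consistent with probability at most $8^{-d}$.*

The last quantity mentions no algorithm. It is the time needed for the version space to become empty. Checking consistency is one possible test, so $m_T\le m_V$.

The plan is to produce many concepts whose errors overlap very little. A test has difficulty ruling them all out. If a good test exists nevertheless, some concept in $C$ must be accurate.

For the next two lemmas, fix $L_*$ and $D$. The *error set* of $c\in C$ is the set on which it disagrees with $L_*$. These sets form a family of VC dimension $d$. Given a consistent sample of size $t$, let $F$ be the error set of a concept that fits it, chosen by any fixed rule. The constants $K_1,K_2\ge2$ are absolute.

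**Lemma 3** *Let $G$ be an event of probability $b>0$ on which the sample is consistent, and let $g(x)=\Pr[x\in F\mid G]$. For $0<a\le1$,*
$$D(g\ge a)\le K_1\,\frac{(d+\ln(1/b))\ln(e/a)}{at}.$$

**Proof:** Let $W=\{x:g(x)\ge a\}$ and $w=D(W)$, and assume $w>0$. Given $G$, the quantity $D(F\cap W)/w$ lies in $[0,1]$ and has mean at least $a$. It is therefore at least $a/2$ with conditional probability at least $a/2$. So with probability at least $ab/2$, the sample misses an error set of measure at least $a/2$ under $D(\cdot\mid W)$.

Let $u\ge\ln(8/(ab))$ be an integer sample size supplied by the fact on nets, for measure $a/2$ and failure probability $ab/8$. It can be chosen with $u=O((d+\ln(1/b))\ln(e/a)/a)$.

Suppose $tw\ge8u$. Then fewer than $u$ sample points fall in $W$ with probability at most $e^{-tw/8}\le ab/8$. Such an error set is consequently missed with probability at most $ab/4$, a contradiction. Hence $w<8u/t$. □

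**Lemma 4** *Suppose $L_*\in C$, and let $F'$ be an independent copy of $F$. For $0\le\lambda\le t/K_2$,*
$$\mathbb E\,e^{\lambda D(F\cap F')}\le e^d.$$

**Proof:** In the notation of Lemma 3, since $\int_0^1a^{-1/2}\ln(e/a)\,da=6$,
$$\mathbb E_{x\sim D}\,g(x)^{3/2}=\frac32\int_0^1a^{1/2}D(g\ge a)\,da\le\frac{9K_1(d+\ln(1/b))}{t}.\tag{2}$$

Let $f(x_1,\dots,x_i)=\Pr[x_1,\dots,x_i\in F]$, with value 1 for the empty tuple. For $j\ge1$, independence gives
$$\mathbb E\,D(F\cap F')^j=\mathbb E_{x_1,\dots,x_j\sim D}\,f(x_1,\dots,x_j)^2.$$

Fix $x_1,\dots,x_{i-1}$, and let $G$ be the event that they all lie in $F$, so that $b=f(x_1,\dots,x_{i-1})$. For $3/2\le r\le2$, inequality (2) gives
$$\mathbb E_{x_i}f(x_1,\dots,x_i)^r\le b^r\,\frac{9K_1(d+\ln(1/b))}{t}\le b^{\,r-1/(2j)}\,\frac{9K_1(d+2j)}{t}.\tag{3}$$
The last step uses $b^{1/(2j)}\ln(1/b)\le2j$. If $b=0$, the two ends of (3) are zero.

Apply (3) for $i=j,j-1,\dots,1$, starting with $r=2$. The exponent never falls below $3/2$, so
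$$\mathbb E\,D(F\cap F')^j\le\left(\frac{9K_1(d+2j)}{t}\right)^j.$$
Take $K_2=72eK_1$. Using $(d+2j)^j\le(2d)^j+(4e)^j\,j!$ in the exponential series,
$$\mathbb E\,e^{\lambda D(F\cap F')}\le e^{d/(4e)}+\sum_{j\ge1}2^{-j}\le e^d.\qquad\square$$

Now let $P$ be any distribution on $X\times\{0,1\}$, possibly with random labels. Write $\mathit{err}_P(h)$ for the probability that $h$ misclassifies an example from $P$, and $\mathit{joint}_P(h,h')$ for the probability that $h$ and $h'$ both do. The next lemma is where the test enters.

**Lemma 5** *Let $M\ge\max\{m_T(\epsilon),d\}$ be an integer and let $\lambda\ge112M$. Suppose some distribution $\pi$ on $C$ satisfies*
$$\mathbb E\,e^{\lambda\,\mathit{joint}_P(h,h')}\le e^{3d}\tag{4}$$
*for independent $h,h'\sim\pi$. Then some $c\in C$ has $\mathit{err}_P(c)\le\epsilon+6d/\lambda$.*

**Proof:** Let $L_*(x)$ be a most probable label of $x$ under $P$, and let $\nu\le1/2$ be the total mass of the other labels. Put $w_x=\Pr_{h\sim\pi}[x\in h]$. Then
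$$\mathbb E\,\mathit{joint}_P(h,h')=\sum_x\left[P(x,0)w_x^2+P(x,1)(1-w_x)^2\right]\ge\nu/2.$$
By (4) and Jensen's inequality, $\nu\le6d/\lambda$.

Put $\mu(x)=P(x,L_*(x))$ and $D=\mu/(1-\nu)$. Since $\mathit{err}_P(c)\le\nu+\mathit{diff}_D(c,L_*)$, it suffices to show that $(L_*,D)$ is not $\epsilon$-far. Suppose that it is.

Let $Z$ be a sequence of independent examples from $(L_*,D)$ whose length is Poisson with mean $\lambda(1-\nu)\ge56M$. Say that $Z$ *passes* in either of two cases:

- it has fewer than $20M$ examples;
- the test of Definition 5 passes on at least 10 of its first 20 blocks of length $M$.

A Chernoff bound for the length and a union bound over sets of 10 blocks give
$$\Pr[\text{pass}]\le e^{-7M}+2^{20}8^{-10d}\le2\cdot2^{-10d}.\tag{5}$$

For a bound in the other direction, let $F_h$ be the error set of $h$ relative to $L_*$, and define
$$Y=\mathbb E_{h\sim\pi}\left[\mathbf 1[Z\text{ misses }F_h]\;e^{\lambda\mu(F_h)}\right].$$
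The Poisson sample misses a set $W$ with probability $e^{-\lambda\mu(W)}$. Hence, by (4),
$$\mathbb E\,Y^2=\mathbb E_{h,h'}\,e^{\lambda\mu(F_h\cap F_{h'})}\le e^{3d}.$$

Given that $Z$ misses $F_h$, and given its length, its entries are independent examples from $D(\cdot\mid X\setminus F_h)$, labeled by $h\in C$. If there are fewer than $20M$, it passes. Otherwise each block fails with probability at most $1/3$, so by Markov's inequality $Z$ passes with probability at least $1/3$. Therefore
$$\mathbb E\left[Y\,\mathbf 1[\text{pass}]\right]=\mathbb E_h\Pr[\text{pass}\mid Z\text{ misses }F_h]\ge1/3.$$
Cauchy–Schwarz now gives $\Pr[\text{pass}]\ge e^{-3d}/9$. This contradicts (5), because $2^{10}/e^3>18$. □

Lemma 5 shows that a good concept exists for $P$, but a learner does not know the true distribution. The remedy is to apply the lemma to the learner's *prediction* of the next example under an arbitrary prior.

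**Lemma 6** *For $\gamma>0$ and $0<\epsilon<1$, the class $C$ has a proper $(m,\alpha,p)$-learner with*
$$m=O\left(\left(1+\frac1\gamma\right)\left(m_T(\epsilon)+\frac d\epsilon\right)\right),\qquad\alpha=(1+\gamma)^2\epsilon,\qquad p=\frac{\gamma}{2(1+\gamma)}.$$

**Proof:** Put $M=\lceil m_T(\epsilon)+d/\epsilon\rceil$, $\lambda=(112+6/\gamma)M$ and $n=\lceil4K_2\lambda\rceil$. Arrange a sample $S$ of $2n$ examples into pairs $(z_{i,0},z_{i,1})$. Fix a rule assigning to each consistent sequence a concept of $C$ that fits it. For $\sigma\in\{0,1\}^n$, let $h_\sigma$ be the concept assigned to $(z_{1,\sigma_1},\dots,z_{n,\sigma_n})$. Let $\pi_S$ be the distribution of $h_\sigma$ for uniform $\sigma$.

First fix $L_*\in C$ and $D$, and let $P$ be the distribution of one example. Two independent uniform strings $\sigma,\sigma'$ differ in $t\ge n/4$ places, except with probability $e^{-n/8}$. Condition on the strings and on the examples that both select. Then $h_\sigma$ and $h_{\sigma'}$ result from applying the same rule to two independent samples of size $t$. Lemma 4 applies when $t\ge n/4$. Since $\lambda\le n/8$,
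$$\mathbb E_{S,\sigma,\sigma'}\,e^{\lambda\,\mathit{joint}_P(h_\sigma,h_{\sigma'})}\le e^d+e^{-n/8}e^\lambda\le e^d+1.\tag{6}$$

Now draw $(L_*,D)$ from any finitely supported prior with $L_*\in C$. Let $P_S=\mathbb E[P\mid S]$. The concepts $h_\sigma,h_{\sigma'}$ are determined by $S,\sigma,\sigma'$, and $\mathit{joint}_P$ is linear in $P$. Averaging (6) over the prior and applying Jensen's inequality therefore gives
$$\mathbb E_S\,\mathbb E_{h,h'\sim\pi_S}\,e^{\lambda\,\mathit{joint}_{P_S}(h,h')}\le e^d+1\le e^{3d}/2.$$

With probability at least $1/2$, the pair $(P_S,\pi_S)$ thus satisfies (4). For such $S$, Lemma 5 supplies $c_S\in C$ with
$$\mathbb E\left[\mathit{diff}_D(c_S,L_*)\mid S\right]=\mathit{err}_{P_S}(c_S)\le\epsilon+6d/\lambda\le(1+\gamma)\epsilon.$$
By Markov's inequality, the error of $c_S$ is at most $\alpha$ with conditional probability at least $\gamma/(1+\gamma)$. So against every such prior, some map from samples to $C$ succeeds with probability at least $p$.

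There are finitely many such maps. The minimax theorem, for a game in which one player has finitely many strategies and payoffs are bounded, gives a mixture of maps that succeeds with probability at least $p$ against every $(L_*,D)$ with $L_*\in C$. This mixture is the learner. □

The learner in Lemma 6 succeeds only with constant probability. Theorem 1 repairs this while keeping it proper.

**Theorem 3** *For every $0<\psi<1$ there is a constant $K$ with the following property. For every class with $|C|\ge3$ and VC dimension $d$, and all $\epsilon\le1/8$ and $\delta\le1/100$,*
$$\frac1K\left(m_V(\epsilon/\psi)+\frac{d+\ln(1/\delta)}{\epsilon}\right)\le m_P(\epsilon,\delta)\le m_B(\epsilon,\delta)\le K\left(m_T(\psi\epsilon)+\frac{d+\ln(1/\delta)}{\epsilon}\right).$$

**Proof:** Constants in this proof may depend on $\psi$.

For the first inequality, apply Corollary 1 at distance $\epsilon/\psi$ to an optimal proper learner, with $p=1/2$. This gives $m_V(\epsilon/\psi)=O(m_P(\epsilon,\delta)+d/\epsilon)$. (If $\epsilon/\psi\ge1$, there are no far pairs and $m_V=0$.) The lower bound in Section 2 gives $(d+\ln(1/\delta))/\epsilon=O(m_P(\epsilon,\delta))$.

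For the second, replace every report by a fixed concept of $C$.

For the third, apply Lemma 6 at distance $\psi\epsilon$ with $1+\gamma=\psi^{-1/3}$. This gives a proper learner with $O(m_T(\psi\epsilon)+d/\epsilon)$ examples, error $\psi^{1/3}\epsilon$ and constant success probability. Convert it by Theorem 1(a) with $\beta=\delta/2$.

To make the result $0$-certifying, replace any report on a consistent sample by a fixed concept of $C$. This happens with probability at most $\delta/2$, and an inaccurate concept is accepted in a round with total probability at most $\delta/2$. Both conditions of Definition 3 still hold. □

Because $m_T\le m_V$, either quantity may be used at both ends of Theorem 3. For each class, then, proper learning and proper bias evaluation cost the sum of two terms: the cost of unrestricted learning, and the time for a wrong bias to be contradicted with probability $1-8^{-d}$. This holds up to a constant factor and an arbitrarily small fixed relative change in $\epsilon$.

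As an application, let the *dual Helly number* $k$ be the least integer such that every inconsistent set of examples has an inconsistent subset of size at most $k$.

**Corollary 2** *Under the conditions of Theorem 3,*
$$m_P(\epsilon,\delta)\le m_B(\epsilon,\delta)=O\left(\frac{dk\ln(ek)+\ln(1/\delta)}{\epsilon}\right).$$

**Proof:** Suppose $t$ examples from an $\epsilon$-far pair are consistent with probability above $8^{-d}$. Take this event as $G$ in Lemma 3. By a union bound, any $k$ or fewer instances with $g(x)<1/k$ are classified correctly by some concept of $C$. By the definition of $k$, one concept classifies all such instances correctly.

Hence $D(g\ge1/k)>\epsilon$, and Lemma 3 gives $t=O(dk\ln(ek)/\epsilon)$. This bounds $m_V$ at every distance. Apply Theorem 3 with $\psi=1/2$. □

## 4 Related Work

The closest predecessors of Theorem 1 are [Chrisman 89] and [Goldreich *et al.* 98]. Combined with the confidence amplification of [Haussler *et al.* 91], they use $O((m+1/\epsilon)\ln(1/\delta))$ examples and do not certify. An additive dependence on $\ln(1/\delta)$ is known through voting, by boosting [Freund 95] or from a leave-one-out guarantee [Aden-Ali *et al.* 23]. Those methods change the hypothesis class, and starting from a learner of constant confidence they introduce additional logarithmic factors.

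The ingredients of Figure 1 are old. Running a learner on the uniform distribution over a sample appears in [Pitt & Valiant 88], and testing on the omitted examples is the out-of-bag method of [Breiman 96]. The factor $e$ occurs in the passage from expected to leave-one-out error in [Asilis *et al.* 24]. Theorems 1 and 2 supply the guarantee for arbitrary targets and the matching lower bound.

Certification corresponds to one-sided error in property testing. The general bound for the consistency test has been $O(d\ln(1/\epsilon)/\epsilon)$ at constant confidence; see [Blumer *et al.* 89] and [Blais *et al.* 21]. Recently [Chen *et al.* 26] proved the optimal bound $\Theta((d+\ln(1/\delta))/\epsilon)$ for halfspaces. They observe that it is not clear in advance whether this test can match the sample complexity of learning, since the usual reduction has two-sided error. Corollary 1 shows that it matches proper learning for every class, up to the constants stated there.

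Unrestricted learning takes $\Theta((d+\ln(1/\delta))/\epsilon)$ examples [Hanneke 16]. Proper learning can cost an extra factor of $\ln(1/\epsilon)$. [Bousquet *et al.* 20] related this factor to the dual Helly number and proved the upper bound $O(k^2(d\ln k+\ln(1/\delta))/\epsilon)$, which Corollary 2 improves. Their upper and lower bounds do not match class by class. To my knowledge, Theorem 3 is the first characterization that does. The equivalence between learning and refutation in [Vadhan 17] concerns improper learning and polynomial resources.

Lemma 3 follows the level-set argument of [Aden-Ali *et al.* 24]. Lemma 4 is a form of the optimality of a majority of three consistent concepts, established in expectation there and with high probability in [Rawal & Zhivotovskiy 26]. Its proof is included for completeness, with no claim of novelty. Training on overlapping subsamples is familiar from [Hanneke 16], and the second moment and minimax methods are standard. The new step in the converse is their combination in Lemmas 5 and 6, where a test for incorrect bias is applied to a predicted distribution.

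## 5 Conclusion

A learner that succeeds half the time can be converted, in polynomial time, into a reliable algorithm that returns one of its hypotheses or certifies that its bias is wrong. Reliability costs only an additive number of examples, and the factor $e$ paid for certification cannot be reduced. Conversely, a sufficiently reliable test of bias yields a proper learner with a comparable sample size. For every concept class, the cost of proper learning is the cost of unrestricted learning plus the cost of detecting incorrect bias.
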